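# Counting Benders Cuts up to Symmetry: A Pólya Bound for All Permutation Groups and All Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric cut pool lets Benders decomposition (BD) reuse all symmetric copies of a cut without solving the subproblem again. We bound the number of subproblem calls that remain. Let the value function be invariant under a permutation group $\Gamma$ of the $n$ master variables. Suppose that, in some $\Gamma$-invariant norm, the master's feasible set has radius $R$ and the cuts are $L$-Lipschitz, and that each cut is tight at its query point. Then BD with a pool reaches the gap $2\varepsilon LR$ after at most $N_q(\Gamma)+1$ calls. Here $N_q(\Gamma)$ is the number of orbits of $q$-colorings of the variables, and $q=2^{O(1+\log^* n)}\varepsilon^{-1}\log^{15}(2/\varepsilon)$. The master may have continuous and general integer variables, and it need not be symmetric. For every group, $N_{\lceil 1/(2\varepsilon)\rceil}(\Gamma)$ calls can be necessary if nonlinear cuts are allowed.

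The result follows from an equivariant version of the classical bound $(1+2/\varepsilon)^n$ on separated subsets of a unit ball, which we prove for all permutation groups and all invariant norms. For column symmetries with a bounded number of matrices and rows, the number of calls is polynomial for each fixed $\varepsilon$.

## 1 Introduction

We study master problems of the form

$$\min\{c^\top x+z:\ \varphi(x)\le z,\ x\in X\},\tag{1}$$

where $X\subseteq\mathbb R^n$ is compact, typically a mixed-integer set, and $\varphi$ is the value function of a subproblem. Benders decomposition (BD) [8, 15] replaces $\varphi(x)\le z$ by cuts, each of which costs one call to an oracle that solves the subproblem.

Hojny and Roy [14] developed a framework for symmetry in BD. One of its components is the *symmetric cut pool*: before the oracle is called, all symmetric copies of earlier cuts are checked for violation. Their experiments show large savings. The pool only needs $\varphi$ to be invariant under a group $\Gamma$. It therefore also applies when $c$ or $X$ destroys the symmetry, in which case fixed-space and core point methods [13] are unavailable.

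Let $N_q(\Gamma)$ be the number of orbits of $\Gamma$ on $[q]^n$. If $X\subseteq\{0,1\}^n$, each orbit generates at most one cut, so $N_2(\Gamma)$ cuts suffice. For continuous or general integer variables, the usual convergence argument instead uses that the query points are far apart in a norm adapted to the problem. A volume comparison then gives $(1+2/\varepsilon)^n$ cuts, whatever the norm. Without a pool, exponentially many iterations do occur [18, Section 3.3.2], and without symmetry the oracle complexity is exponential in the number of integer variables [6]. This raises two questions:

(Q1) *What replaces the volume bound when points are counted up to symmetry?*

(Q2) *How many oracle calls does BD with a symmetric cut pool need?*

Dividing by $|\Gamma|$ does not answer (Q1), since for the symmetric group the quotient tends to zero. Rounding to a grid gives $N_{O(1/\varepsilon)}(\Gamma)$ for the maximum norm. For the $\ell_1$-norm, however, the grid needs about $n/\varepsilon$ values, and for a skewed norm it needs arbitrarily many.

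The closest earlier result is due to Andoni, Nguyen, Nikolov, Razenshteyn and Waingarten [3]. For norms invariant under all permutations *and* all sign changes, they construct $\varepsilon$-nets of the sorted vectors in the unit ball whose size is polynomial for fixed $\varepsilon$. Chakrabarty and Swamy [12] approximate the same norms by polynomially many ordered norms. Both arguments rely on sorting and on coordinatewise monotonicity, neither of which is available in general.

We show that $N_q(\Gamma)$ is an upper bound for every permutation group and every invariant norm. The number of colors exceeds the one needed for the maximum norm by a factor of at most $2^{O(1+\log^*n)}\log^{15}(2/\varepsilon)$. We do not know whether this factor can be replaced by a constant.

**Outline.** Section 2 states the geometric theorem and derives the bound for BD from it. Section 3 shows that every permutation group contains a subgroup built from alternating groups that has comparable orbit counts. Section 4 proves the theorem for these subgroups. Section 5 treats classical Benders cuts, column symmetries, and polyhedral approximation of norms.

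## 2 Counting Symmetric Benders Cuts

Logarithms are to base 2, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value of at most 1. The symbols $C,C_0,C_1,C_2$ denote absolute constants. We write $\mathcal S_m$ and $\mathcal A_m$ for the symmetric and alternating groups, and

$$\operatorname{ms}(a,m)=\binom{a+m-1}{m}$$

for the number of multisets of size $m$ over $a$ symbols. Let $\operatorname{cyc}(\gamma)$ be the number of cycles of $\gamma$, including fixed points. For $K\le\Gamma$ we have

$$N_q(\Gamma)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}q^{\operatorname{cyc}(\gamma)},\qquad N_q(\Gamma)\le N_q(K)\le|\Gamma:K|\,N_q(\Gamma).\tag{2}$$

A group $\Gamma\le\mathcal S_n$ acts on $\mathbb R^n$ by permuting coordinates. Given a $\Gamma$-invariant norm, a set is *$\varepsilon$-separated modulo $\Gamma$* if $\|x-\gamma y\|>\varepsilon$ for all distinct elements $x,y$ and all $\gamma\in\Gamma$.

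**Theorem 1.** *Let $\Gamma\le\mathcal S_n$ and $0<\varepsilon\le1$. There is an integer*

$$q\le C^{1+\log^*n}\,\varepsilon^{-1}\log^{15}(2/\varepsilon)$$

*such that, for every $\Gamma$-invariant norm, every subset of the unit ball that is $\varepsilon$-separated modulo $\Gamma$ has at most $N_q(\Gamma)$ elements. For the maximum norm, there is such a subset with $N_{\lceil2/\varepsilon\rceil}(\Gamma)$ elements.*

**The Pool Method.** Let $\varphi$ be finite and $\Gamma$-invariant on $\Gamma X=\{\gamma x:\gamma\in\Gamma,\,x\in X\}$. Fix an invariant norm with $\|x\|\le R$ on $X$. At a point $\hat x\in X$, the oracle returns an $L$-Lipschitz function $\psi$ on $\Gamma X$ with

$$\psi\le\varphi,\qquad\psi(\hat x)=\varphi(\hat x).$$

Classical optimality cuts are the case of affine $\psi$. Starting from a valid lower bound on $z$, the *pool method with tolerance $\tau$* repeats the following steps.

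1. Compute an optimal solution $(\hat x,\hat z)$ of the current relaxation of (1).
2. If $\psi(\gamma\hat x)>\hat z$ for a stored cut $\psi$ and some $\gamma\in\Gamma$, add $\psi(\gamma x)\le z$ and return to Step 1.
3. Call the oracle at $\hat x$. If $\varphi(\hat x)\le\hat z+\tau$, stop. Otherwise store and add the new cut.

This is the scheme of [14] with a tolerance. On termination, $\hat x$ is optimal up to $\tau$. We count only oracle calls. Step 2 is NP-hard for general groups [11].

**Theorem 2.** *Under these assumptions, with $\varepsilon$ and $q$ as in Theorem 1, the pool method with $\tau=2\varepsilon LR$ stops after at most $N_q(\Gamma)+1$ oracle calls. For every $\Gamma$, there is an instance with nonlinear cuts on which it makes at least $N_{\lceil1/(2\varepsilon)\rceil}(\Gamma)$ calls.*

*Proof.* Let the cuts $\psi_i$ and $\psi_j$ be stored at $(x_i,z_i)$ and $(x_j,z_j)$, with $i<j$. Let $\gamma\in\Gamma$ and $\Delta=\|x_i-\gamma x_j\|$. Steps 2 and 3 give

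$$\varphi(x_j)>z_j+\tau\ge\psi_i(\gamma x_j)+\tau\ge\var,phi(x_i)-L\Delta+\tau .$$

On the other hand, $\varphi(x_i)\ge\psi_j(\gamma^{-1}x_i)\ge\varphi(x_j)-L\Delta$. Hence $\Delta>\varepsilon R$, and Theorem 1 bounds the number of stored cuts. Each has finitely many copies, so the method stops.

For the lower bound, we may assume $q_0=\lceil1/(2\varepsilon)\rceil\ge2$. Let $X$ be the grid in $[0,1]^n$ with spacing $1/(q_0-1)>2\varepsilon$. Take $c=0$, $\varphi=0$, the initial bound $z\ge-1$, and the reverse norm cuts $\psi(x)=-\|x-\hat x\|_\infty$, cf. [2]. Then $L=R=1$, and $\hat z<-\tau$ as long as some orbit of $X$ has not been queried. ∎

The bound on the number of stored cuts does not use optimality of $(\hat x,\hat z)$. It therefore also holds within branch-and-cut, and across any sequence of master problems in the same ball that share one pool.

**Towers.** The proof of Theorem 1 passes through a class of groups similar to the tree permutation groups of [11]. If $H$ acts on $B$, the wreath product $H\wr\mathcal A_m$ acts on $B\times[m]$. It applies independent elements of $H$ to the *columns* $B\times\{j\}$, and it permutes the columns evenly.

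**Definition 3.** *Towers* $T$ and the numbers $\tilde N_q(T)$ are defined recursively.

- The trivial group on one point is a tower with $\tilde N_q=q$.
- A direct product of towers on disjoint sets is a tower, and $\tilde N_q$ is multiplicative.
- If $H$ is a tower and $m\ge6$, then $H\wr\mathcal A_m$ is a tower with $\tilde N_q=\operatorname{ms}(\tilde N_q(H),m)$.

The *depth* of a tower is the largest number of nested wreath products in it.

Every tower is generated by copies of alternating groups of degree at least 6. It is therefore *perfect*, i.e., equal to its commutator subgroup.

**Proposition 4.** *Every $\Gamma\le\mathcal S_n$ contains a tower $T$ on $[n]$ with $\tilde N_q(T)\le N_{4^{64}q}(\Gamma)$ for all $q\ge1$.*

**Proposition 5.** *Let $T$ be a tower on $[n]$, let $\ell=1+\min\{\operatorname{depth}(T),\log^*n\}$, and let $0<\varepsilon\le1$. There is an integer $q\le C^\ell\varepsilon^{-1}\log^{15}(2/\varepsilon)$ such that, for every $T$-invariant norm, every subset of the unit ball that is $\varepsilon$-separated modulo $T$ has at most $\tilde N_q(T)$ elements.*

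*Proof of Theorem 1.* A set that is separated modulo $\Gamma$ is separated modulo every subgroup. The two propositions thus give the upper bound, after enlarging $C$. For the lower bound, take one point from each orbit of the grid in $[-1,1]^n$ with $\lceil2/\varepsilon\rceil$ equally spaced values per coordinate. ∎

## 3 From Permutation Groups to Towers

It is known that groups with few orbits on subsets have large alternating sections [4, 5]. We need actual subgroups, with only a constant loss in the number of colors. The proof uses the classical commutator argument of Jordan and Bochert, together with two published facts.

- (Praeger and Saxl [20]) A primitive group of degree $m$ that does not contain $\mathcal A_m$ has order less than $4^m$.
- (Scott [21]) Suppose a subgroup of a direct product of nonabelian finite simple groups projects onto every factor. Then the factors can be partitioned so that the subgroup is a direct product of diagonal subgroups, one for each part.

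*Proof of Proposition 4.* Let $w(\Gamma)=\sum_O\log(4|O|)$, where $O$ ranges over the orbits of $\Gamma$ on $[n]$, and write $q'=4^{64}q$. We find a tower $T\le\Gamma$ with

$$N_{q'}(\Gamma)\ge2^{64w(\Gamma)}\tilde N_q(T)\quad\text{for all }q,\tag{3}$$

by induction on $n$ and then on $|\Gamma|$. The trivial group satisfies (3) with equality.

Refining a partition never decreases $w$. Splitting a part into $m\ge2$ parts of size $b$ increases $w$ by

$$m\log(4b)-\log(4mb)\ge\tfrac m4\log(4b).\tag{4}$$

By (2) and induction, we are done whenever a proper subgroup $K$ satisfies

$$\log|\Gamma:K|\le64\,(w(K)-w(\Gamma)).\tag{5}$$

For each nontrivial orbit, choose a system of at least two blocks on which $\Gamma$ acts primitively.

*Case 1: one of these actions, of degree $m$, has $m\le6$ or does not contain $\mathcal A_m$.* Its kernel $K$ has index at most $6^m$, and (4) gives (5).

Otherwise, apply Scott's lemma to the action of $[\Gamma,\Gamma]$ on all the block systems. It partitions the nontrivial orbits into *strips*. All orbits of a strip have the same number $m\ge7$ of blocks. Since $\operatorname{Aut}(\mathcal A_m)=\mathcal S_m$, their blocks can be numbered so that $[\Gamma,\Gamma]$ permutes them in the same way.

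The union of the $j$-th blocks is the $j$-th *column* of the strip. Two blocks lie in the same column exactly when they have the same stabilizer in $[\Gamma,\Gamma]$, so $\Gamma$ permutes the columns. Moreover, $[\Gamma,\Gamma]$ induces independent alternating groups on the columns of different strips.

*Case 2: some strip has $m$ columns of size $r$ with $m<2^{16}r^2$.* Let $K$ be the kernel of the action on these columns. Let $W=\sum_O\log(4b_O)$, where $O$ ranges over the strip and $b_O$ is its block size. Then $W\ge\max\{2,\log r\}$, so

$$\log|\Gamma:K|\le m\log m\le10mW.$$

By (4), the right-hand side of (5) is at least $16mW$.

*Case 3: every strip has $m\ge2^{16}r^2$.* Choose a strip with largest column size $r$, and an odd prime $p$ with $r<p\le3r$.

Every $p$-cycle on the columns of this strip is induced by some $g\in\Gamma$ that stabilizes all columns of the other strips. The order of $g^p$ divides $r!$. After replacing $g$ by a suitable power, we may thus assume that $g$ has order $p$. It then fixes every point outside its $p$ columns, because all columns have size less than $p$.

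Choose such elements $g_1,g_2,\dots$ whose cycles contain column 1, are otherwise disjoint, and cover all but fewer than $p$ columns. Call the $m'\ge m/2$ covered columns *good*. Identify each good column with column 1, denoted $B$, through the appropriate power of $g_i$. Then the $g_i$ act only on the second coordinate of $B\times[m']$.

The commutator of two of the $g_i$ is a 3-cycle of columns. The supports of these 3-cycles and their conjugates form a connected hypergraph on $[m']$. Hence the $g_i$ generate $A=1\wr\mathcal A_{m'}$. This group fixes pointwise the set $\Omega_0$ of points outside the good columns.

Let $K_0\le\Gamma$ consist of the elements that stabilize every good column. We write them as $(g;h_1,\dots,h_{m'})$, where $g$ acts on $\Omega_0$ and each $h_j$ acts on $B$. Let $H$ be the group of components $h_1$ of those elements of $K_0$ that are supported on columns 1, 2 and 3.

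Let $k\in K_0$, and let $a\in A$ be a 3-cycle sending column $j$ to column 1. Then $aka^{-1}k^{-1}$ is supported on three columns and has first component $h_jh_1^{-1}$. Conjugating within $A$ shows that $h_jh_1^{-1}\in H$. Thus the subgroup

$$K_1=\{k\in K_0:\ h_j\in H\text{ for all }j\}$$

contains all elements with $h_1=1$, and it has index at most $r!$ in $K_0$. It is normalized by $A$. The group $K_0A$ has index at most 2 in the stabilizer of the set of good columns. Hence

$$|\Gamma:K_1A|\le2m^pr!\le m^{4r}.$$

Let $J$ be the group induced by $K_1$ on $\Omega_0$, so that $K_1A\le J\times(H\wr\mathcal S_{m'})$. Induction gives towers $T_J\le J$ and $T_H\le H$; we omit $J$ if $\Omega_0$ is empty. We claim that

$$T=T_J\times(T_H\wr\mathcal A_{m'})\le\Gamma.$$

Commutators of elements of $K_0$ supported on columns $\{1,2,3\}$ and on columns $\{1,4,5\}$ show that $\Gamma$ contains $[H,H]$ acting on column 1 alone. Hence it contains $[H,H]^{m'}$. The group $[K_1,K_1]$ lies in $[J,J]\times[H,H]^{m'}$ and projects onto $[J,J]$. So $\Gamma$ also contains $[J,J]$ acting on $\Omega_0$ alone. As towers are perfect, the claim follows.

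It remains to count. With $\sigma=(4r)^{64}$, induction gives $N_{q'}(H)\ge\sigma\tilde N_q(T_H)$. Any two multisets of equal size are the marginals of a multiset of pairs, so $\operatorname{ms}(\sigma a,m')\ge\operatorname{ms}(\sigma,m')\operatorname{ms}(a,m')$. Consequently,

$$N_{q'}(\Gamma)\ge m^{-4r}\,2^{64w(J)}\operatorname{ms}(\sigma,m')\,\tilde N_q(T).$$

The strip consists of at most $r$ orbits, each of size at most $rm$. Therefore $2^{64(w(\Gamma)-w(J))}\le(4rm)^{64r}\le m^{128r}$. Finally, for $u=576r<\sigma$,

$$\operatorname{ms}(\sigma,m')\ge\binom{m'+u}{u}\ge\Big(\frac m{1152r}\Big)^{576r}\ge m^{192r},$$

where the last step uses $m\ge2^{16}r^2$. This proves (3). ∎

## 4 Symmetry-Aware Rounding

To prove Proposition 5, we round every vector to one of few subspaces and count by volume within each subspace. This takes three lemmas. Lemma 6 is a volume bound that loses a factor exponential in the dimension. Lemma 7 identifies rounding errors that are small in every invariant norm. Lemma 8 rounds many columns to few values with such an error, and thereby reduces the dimension.

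We will use that a compact invariant convex set $Z=-Z$ is the unit ball of an invariant norm on its span. This norm extends to the whole space by adding to $Z$ a Euclidean ball of the orthogonal complement.

**Lemma 6.** *Let $G\le\mathcal S_d$, let $Z$ be the unit ball of a $G$-invariant norm, and let $t\ge1$ be an integer. A subset of $2Z$ that is $(1/t)$-separated modulo $G$ has at most $12^dN_t(G)$ elements.*

*Proof.* Put $\delta=1/t$, and let the points be $x_1,\dots,x_k$. The sets $Gx_i+\frac\delta2Z$ are disjoint subsets of $3Z$. For any $y$, the number of $\gamma\in G$ with $y\in\gamma x_i+\frac\delta2Z$ is at most the number of $\gamma$ with $\|y-\gamma y\|\le\delta$. Integration gives

$$k\,|G|\,(\delta/2)^d\operatorname{vol}Z\le\sum_{\gamma\in G}\operatorname{vol}\{y\in3Z:\|y-\gamma y\|\le\delta\}.$$

Let $F$ be the fixed space of $\gamma$, which has dimension $f=\operatorname{cyc}(\gamma)$. The orthogonal projection onto $F$ averages the powers of $\gamma$, so it maps $Z$ into $Z$. On $F^\perp$, the determinant of $I-\gamma$ is the product of the cycle lengths, which is at least 1. The term for $\gamma$ is therefore at most

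$$3^f\delta^{d-f}\operatorname{vol}(Z\cap F)\operatorname{vol}(Z\cap F^\perp)\le6^d\delta^{d-f}\operatorname{vol}Z.$$

The claim follows from (2). ∎

**Dominated Errors.** For a group $T$, define

$$D(x)=\operatorname{conv}(Tx)-\operatorname{conv}(Tx).$$

This set is convex, symmetric and $T$-invariant. Its elements have norm at most $2\|x\|$ in every $T$-invariant norm. The first three properties also give

$$x-x'\in\eta D(x)\quad\Longrightarrow\quad D(x')\subseteq(1+2\eta)D(x).\tag{6}$$

Let $x=(x_1,\dots,x_m)$ and $e=(e_1,\dots,e_m)$ be families of vectors on which a group $H$ acts. We call $e$ *$(\rho,\kappa)$-dominated by $x$* if

$$e_i\in\sum_ja_{ij}\operatorname{conv}(\pm Hx_j)\quad\text{for all }i,$$

for some nonnegative matrix $a$ with row sums at most $\rho$ and column sums at most $\kappa$. The $j$-th column sum is the *load* of $j$. The parameters add when errors are added, and they multiply when dominations are composed. The next lemma is an analogue, without sign invariance, of the Calderón–Mityagin theorem on doubly substochastic operators [9].

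**Lemma 7.** *Let $T=H\wr\mathcal A_m$ with $m\ge6$, and let $P$ be the averaging operator of $T$. If $e$ is $(\kappa,\kappa)$-dominated by $x-Px$, then $e-Pe\in4\kappa D(x)$.*

*Proof.* Since $D(x-Px)=D(x)$, we may assume $Px=0$. A doubly substochastic matrix is a convex combination of partial permutation matrices. So $e/\kappa$ is a convex combination of vectors whose nonzero columns are $\pm h_jx_j$, with $h_j\in H$ and distinct $j$.

Split such a vector by sign and then into halves. It becomes a signed sum of at most four vectors $y$ of the following form: $y$ agrees with some $\gamma x$, $\gamma\in T$, on a set $I$ of at most $m-3$ columns, and it vanishes elsewhere. It suffices to show that $y-Py\in D(x)$.

Average $\gamma x$ over the elements of $T$ supported outside $I$. The result $u\in\operatorname{conv}(Tx)$ agrees with $y$ on $I$, and all its other columns equal one $H$-fixed vector $v$. Now average $u$ over the stabilizer of $I$ to obtain $u'\in\operatorname{conv}(Tx)$. We may assume $k=|I|\ge1$. Since $Pu'=0$, the columns of $u'$ equal $v$ outside $I$ and $-\frac{m-k}{k}v$ on $I$. Comparing columns gives

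$$y-Py=u-\tfrac km u'.$$

As $0=Px\in\operatorname{conv}(Tx)$, this vector lies in $D(x)$. ∎

**Rounding Columns.** The next lemma takes the place of sorting. The number of values must be linear in $\log m$, and the class sizes must have short descriptions; otherwise the bound for $\mathcal S_n$ would only be quasi-polynomial. The proof combines peeling [1], multiplicative weights [19], and iterated rounding [7, 16].

**Lemma 8.** *Let $G$ be a permutation group of degree at most $d$ that acts on vectors $x_1,\dots,x_m$, and let $t\ge4$ be an integer. Put*

$$s=5^d,\quad M_0=(5st)^d,\quad M=2sM_0,\quad p_k=\lceil2^k/M_0\rceil,\quad U=\lfloor C_0^dN_t(G)\log^3t\rfloor.$$

*There are vectors $y_1,\dots,y_m$ and a partition of $[m]$ into possibly empty classes $I_{k,u}$, for $0\le k\le\log m$ and $1\le u\le U$, such that:*

1. *$x-y$ is $(28/t,28/t)$-dominated by $x$;*
2. *the vectors $y_i$ of one class lie in one $G$-orbit;*
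3. *$|I_{k,u}|\in\{0,p_k,2p_k,\dots,Mp_k\}$.*

*Proof.* Put $\delta=1/t$ and $\nu=12^dN_t(G)$.

*Step 1: peeling.* Let $Q$ be the absolutely convex hull of the vectors. A maximal subfamily with pairwise distances greater than $1/2$ in the norm of $Q$ has at most $s$ members. Its absolutely convex hull $Q'$ satisfies $Q\subseteq Q'+Q/2$, and hence $Q\subseteq2Q'$.

Pad this subfamily to $s$ members, remove it, and repeat. We obtain layers $Y_1,Y_2,\dots$, all of size $s$ except possibly the last. Every vector in a layer after $Y_l$ lies in $2\operatorname{conv}(\pm Y_l)$.

Batch $k$ consists of the layers with $2^k\le l<2^{k+1}$. For a nonempty batch $k\ge1$, put

$$Z_k=2^{1-k}\sum_{2^{k-1}\le l<2^k}\operatorname{conv}(\pm GY_l).$$

All vectors in batch $k$ and in later batches lie in $2Z_k$. Moreover:

(∗) An error $e_i\in\beta Z_k$ can be represented by a row of $a$ that is supported on batch $k-1$, has sum at most $\beta$, and has entries at most $\beta2^{1-k}$.

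Keep the vectors of batch 0. In batch $k\ge1$, choose a maximal subfamily that is $\delta$-separated modulo $G$ in the norm of $Z_k$, and round each vector to a nearest image of a member. By Lemma 6 and (∗), this *basic rounding* uses at most $\nu(1+\log m)$ orbits, and its error is $(\delta,2s\delta)$-dominated by $x$.

*Step 2: balancing the loads when $m\le M$.* Let prices $\omega_j\ge0$ with $\sum_j\omega_j=1$ be given. Group the indices by the value of $\lfloor\log(1+m\omega_j)\rfloor$, and apply the basic rounding to each group separately. This uses at most $\nu(2+\log M)^2$ orbits. Within a group, the average load is at most $\delta$, and the numbers $\omega_j+1/m$ differ by at most a factor of 2. The loads $b_j$ therefore satisfy

$$b_j\le2s\delta,\qquad\sum_j\omega_jb_j\le4\delta.$$

Perform $h=\lceil s\ln M\rceil$ such roundings. In each, let $\omega_j$ be proportional to $\exp(b_j^{\rm tot}/(2s\delta))$, where $b_j^{\rm tot}$ is the total load of $j$ in the earlier roundings. Since $e^u\le1+2u$ on $[0,1]$, each rounding multiplies the sum of these exponentials by at most $e^{4/s}$. At the end,

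$$b_j^{\rm tot}\le2s\delta\ln M+8\delta h\le10\delta h.$$

Let each index $i$ choose each of the $h$ roundings with weight $1/h$. The resulting fractional loads are at most $10\delta$. We now make these choices integral.

Suppose that $F>0$ weights are fractional. They belong to at most $F/2$ indices. Call $j$ *critical* if the coefficients of the fractional weights in its load sum to more than $2\delta$. Since all row sums are at most $\delta$, fewer than $F/2$ indices are critical. We can therefore move the fractional weights until one becomes integral, while preserving the total weight of each index and all critical loads. Once $j$ is no longer critical, its load changes by at most $2\delta$.

We obtain a rounding whose error is $(\delta,12\delta)$-dominated by $x$. It uses at most $h\nu(2+\log M)^2$ orbits. Since $\log M=O(d^2\log t)$, this is at most $U$ for a suitable $C_0$.

*Step 3: arbitrary $m$.* Process the batches from last to first. At stage $k\ge1$, consider batch $k$ together with fewer than $2^{k+1}$ vectors passed down from stage $k+1$. These are at most $2^{k+1}s$ vectors, and all lie in $2Z_k$.

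By the ordinary volume bound, they can be divided into at most $M_0$ cells such that each vector differs from the center of its cell by an element of $(\delta/s)Z_k$. Cut each cell into parts of exactly $p_k$ vectors. There are at most $M$ parts. Fewer than $2^k$ vectors remain, and we pass them down. For $i$ in a part, let $x_i'$ be the center of its cell. At stage 0, use singleton parts and $x_i'=x_i$.

By (∗), the error $x-x'$ is $(\delta,4\delta)$-dominated by $x$. In particular, $x'$ is $(2,2)$-dominated by $x$.

At each stage, apply Step 2 to one representative $x_i'$ per part, and copy the result to the whole part. Since the parts have equal size, this amounts to $p_k$ disjoint copies of one rounding. The error $x'-y$ is thus $(\delta,12\delta)$-dominated by $x'$, and $x-y$ is $(3\delta,28\delta)$-dominated by $x$. Finally, group the parts of stage $k$ by the orbit of their value to obtain the classes $I_{k,u}$. ∎

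**Atlases.** A *model* of a tower $T$ is a pair $(\Pi,G)$. Here $\Pi$ is a partition of the points that refines the orbit partition, and $G$ is a group of permutations of $\Pi$, each induced by an element of $T$. Let $V_\Pi\cong\mathbb R^\Pi$ be the space of vectors that are constant on the parts of $\Pi$. It contains all $T$-fixed vectors.

For fixed $t$, an *$(\eta,\Phi,d)$-atlas* is a family of models with three properties:

- every model has $|\Pi|\le d$;
- the sum of $N_t(G)$ over all models is at most $\Phi$;
- for every $x$, there are $\gamma\in T$, a model, and $y\in V_\Pi$ with $\gamma x-y\in\eta D(x)$.

An atlas does not depend on the norm.

*Proof of Proposition 5.* Let $t=\lceil2000\ell/\varepsilon\rceil$. A constant $C_1\ge2$ is fixed below, and we set $C_2=8C_1$. Choose an integer $q$ with

$$q\ge32\,C_2^{2\ell+1}\,t\lambda^3,\qquad\text{where }\lambda=\log^5q.\tag{7}$$

This is possible with $q\le C^\ell\varepsilon^{-1}\log^{15}(2/\varepsilon)$.

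*Construction of an atlas.* We follow the recursive structure of $T$. A point has a $(0,t,1)$-atlas. For a direct product, take products of models. The set $D(x)$ is then a product as well. So we may take the maximum of the values $\eta$, the product of the values $\Phi$, and the sum of the values $d$.

Now consider $H\wr\mathcal A_m$, where $H$ has an $(\eta,\Phi,d)$-atlas with models $(\Pi_\mu,G_\mu)$. Apply this atlas to each column of $x$. After moving $x$ by an element of $H^m$, we obtain $x'$ with $x-x'\in\eta D(x)$, whose $j$-th column lies in the space of a model $\mu(j)$. Put

$$\theta=\lceil C_2^d\lambda\Phi\rceil.$$

If $m<\theta$, we call the step *small*. Take one model for each $\mathcal A_m$-orbit of maps $j\mapsto\mu(j)$. It has the partition $\Pi_{\mu(j)}$ on column $j$ and the group $\prod_\mu G_\mu\wr\mathcal A_{m_\mu}$, where $m_\mu$ counts the columns with model $\mu$. With symmetric groups in place of the alternating ones, the numbers $N_t(G)$ would sum to at most $\operatorname{ms}(\Phi,m)$. Parity costs a factor of at most $2^{1+m/2}$. We may therefore take

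$$\eta'=\eta,\qquad\Phi'=2^m\operatorname{ms}(\Phi,m),\qquad d'=md.$$

If $m\ge\theta$, we call the step *large*. For each $\mu$, apply Lemma 8 with the group $G_\mu$ to the columns of $x'-Px'$ that have model $\mu$. Let $y$ be the rounded vector, $e$ the error, and $y'=y+Px'+Pe$. By Lemma 7,

$$x'-y'=e-Pe\in(112/t)D(x').$$

The vector $Px'+Pe$ has equal, $H$-fixed columns. Hence an element of $H^m$ makes the columns of $y'$ equal within each class. The vector is then constant on the sets $\pi\times I$, where $I$ is a class of model $\mu$ and $\pi\in\Pi_\mu$. These sets, with the trivial group, form a model.

Over all $\mu$, the number of class labels is at most $E=2C_0^d\Phi\log^3t\log m$. Up to $\mathcal A_m$, there are thus at most $2(M+1)^E$ such models, each with at most $Ed$ parts. Recall that $M+1\le t^{O(d^2)}$. For a suitable $C_1$, and by (6), we may take

$$1+2\eta'=(1+2\eta)(1+224/t),\qquad d'=\lceil C_1^d\Phi\log^3t\log m\rceil,\qquad\Phi'=t^{d'}.$$

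All steps preserve the inequality $\Phi\le(4t)^d/4$. Together with (7), this gives $\theta\le q^d$.

*The error.* A large step has $m\ge2^d$ and $d'\ge2^d$, and no step decreases $d$. Hence at most $\log^*n$ large steps are nested. The final atlas therefore satisfies

$$1+2\eta\le(1+224/t)^\ell\le1+\varepsilon/4.$$

Round the points of an $\varepsilon$-separated subset of the unit ball with this atlas. Each rounded point is within $\varepsilon/4$ of the orbit of the original point. The points rounded to one model have norm at most 2 and are $(\varepsilon/2)$-separated modulo $G$. By Lemma 6, the subset has at most $12^d\Phi$ elements.

*Comparison with $\tilde N_q$.* Define a loss $\Lambda$ recursively. It equals 1 for a point and after a large step. For a direct product, it is the maximum over the factors. A small step multiplies it by $(4\min\{m,C_2^d\lambda\})^{1/d}$.

Thus $\Lambda$ is a product over a chain of nested small steps, whose parameters satisfy $d_{k+1}\ge m_kd_k$ and $\prod_km_k\le n$. Since $\sum_k1/d_k\le2$, we have

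$$\Lambda\le(4\lambda)^2C_2^{\,S},\qquad S=\sum_k\min\{1,(\log m_k)/d_k\}.$$

Clearly $S\le\operatorname{depth}(T)$. The terms with $d_k\ge\log n$ sum to at most 1. Divide the other terms according to the interval $[b,2^b)$, $b=1,2,4,16,\dots$, that contains $d_k$. Within one interval, all but the last of the $m_k$ have product at most $2^b$. Each interval therefore contributes at most 2, and $S\le2\log^*n+1$. So $S\le2\ell$, and (7) gives

$$\rho:=\frac q{t\Lambda}\ge2C_2\lambda\ge12.\tag{8}$$

We claim that every tower in the recursion satisfies

$$\tilde N_q\ge\Phi\rho^d.\tag{9}$$

For $T$ itself, this proves the proposition. The claim is immediate for points and direct products.

For a wreath product, let $N=\tilde N_q(H)\ge\Phi\rho^d$. In a small step,

$$\frac{\operatorname{ms}(N,m)}{2^m\operatorname{ms}(\Phi,m)}\ge\Big(\frac N{2(\Phi+m)}\Big)^m\ge\Big(\frac{\rho^d}{4\min\{m,C_2^d\lambda\}}\Big)^m=(\rho')^{d'}.$$

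In a large step, we have $m\ge\theta$, and $N\ge\theta$ by (8). Distinguishing $m\le\theta^2$ from $m>\theta^2$ gives the second inequality in

$$\log\operatorname{ms}(N,m)\ge(\theta-1)\log\Big(1+\frac m{\theta-1}\Big)\ge\frac{\theta\log m}{4\log\theta}\ge\frac{C_2^d\Phi\log^4q\,\log m}{4d}\ge d'\log q.$$

The last inequality uses $C_2^d\ge8dC_1^d$. Hence $\operatorname{ms}(N,m)\ge q^{d'}=\Phi'(q/t)^{d'}$, which is (9). ∎

## 5 Applications

**Classical BD.** Because Theorem 1 holds for every invariant norm, no norm has to be chosen for affine cuts.

**Corollary 9.** *Let $\varphi$ be finite and $\Gamma$-invariant, and let the oracle return valid cuts $\alpha^\top x+\beta\le z$ that are tight at the query point. Suppose that $|\alpha^\top\gamma x|\le\Delta$ for all these cuts, all $x\in X$ and all $\gamma\in\Gamma$. With $\varepsilon$ and $q$ as in Theorem 1, the pool method with tolerance $2\varepsilon\Delta$ makes at most $N_q(\Gamma)+1$ oracle calls.*

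*Proof.* Apply Theorem 2 to the norm defined by $\operatorname{conv}(\pm\Gamma X)$, with $R=1$ and $L=\Delta$. ∎

**Column Symmetries.** Suppose the variables are partitioned into $k$ matrices with at most $r$ rows each, and $\Gamma$ consists of all independent column permutations of these matrices. This is the main setting of [14]. Here Step 2 of the pool method reduces to bipartite matching [10], or to sorting if $r=1$.

**Corollary 10.** *For these groups, under the assumptions of Theorem 2, the pool method makes at most $(n+1)^{kq^r}+1$ oracle calls, where $q=O(\varepsilon^{-1}\log^{15}(2/\varepsilon))$ does not depend on $n$.*

*Proof.* The even column permutations of the matrices with at least six columns form a tower of depth at most 1. For $q\ge23$, each matrix contributes a factor of at most $(n+1)^{q^r}$ to $\tilde N_q$. Use Proposition 5 in place of Theorem 1 in the proof of Theorem 2. ∎

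The same number of cut orbits approximates $\varphi$ within $\tau$ on all of $X$, since one can keep querying points at which the error exceeds $\tau$. For uniform approximation, the exponential dependence of the degree on $r$ is necessary even for affine cuts.

**Proposition 11.** *Let $\mathcal S_m$ permute the columns of $r\times m$ matrices, and let $\varphi(x)=\|x\|_2^2$ on the Euclidean unit ball. Let $0<\delta\le1/2$, $u=\lceil\delta^{-r}\rceil$, and $m\ge\max\{u^2,256\}$. An invariant family of affine minorants whose maximum is within $\tau<\delta^2/128$ of $\varphi$ has at least $m^{u/128}$ orbits.*

*Proof.* If a minorant is within $\tau$ of $\varphi$ at $x$ and at $x'$, its validity at the midpoint gives $\|x-x'\|_2^2\le4\tau$. It thus suffices to find $m^{u/128}$ orbits in the ball with pairwise squared distances at least $\delta^2/32$.

By volume, there is a set $V\subseteq\mathbb R^r$ of $u$ vectors with norms in $[1,2]$ and pairwise distances at least $\delta$. Put $h=\lfloor\frac14\log(m/u)\rfloor\ge\frac1{16}\log m$ and $I=V\times\{0,\dots,h-1\}$. For $S\subseteq I$, let $x_S$ have $16^k$ columns equal to $4^{-k}v$ for each $(v,k)\in S$, and zero columns otherwise. Then $\|x_S\|_2^2\le4|I|$.

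The value $4^{-k}v$ has distance at least $\delta4^{-k}$ from every other possible column. The orbits of $x_S$ and $x_{S'}$ therefore have squared distance at least $\delta^2|S\triangle S'|/2$. By the Gilbert–Varshamov bound [17], there are at least $e^{|I|/8}\ge m^{u/128}$ sets with pairwise symmetric differences of size at least $|I|/4$. Scaling by $1/(2\sqrt{|I|})$ finishes the proof. ∎

Without a pool, the same midpoint inequality and a volume comparison show that this function needs at least $(4\tau)^{-rm/2}$ individual cuts.

**Approximation of Norms.** Theorem 1 also extends the approximation results of [3, 12] to all permutation groups, without sign invariance.

**Corollary 12.** *With $\varepsilon$ and $q$ as in Theorem 1, every $\Gamma$-invariant norm admits a set $\mathcal I$ of at most $N_q(\Gamma)$ vectors such that*

$$(1-\varepsilon)\|x\|\le\max_{\alpha\in\mathcal I}\ \max_{\gamma\in\Gamma}\ \alpha^\top\gamma x\le\|x\|\quad\text{for all }x\in\mathbb R^n.$$

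*Proof.* Let $\mathcal I$ be a maximal subset of the dual unit ball that is $\varepsilon$-separated modulo $\Gamma$ in the dual norm. A norming functional of $x$ is within $\varepsilon$ of an image of a member of $\mathcal I$. ∎

### Conclusion

For tight Lipschitz cuts, a symmetric cut pool replaces the classical bound of order $q^n$ on the number of oracle calls by the Pólya count $N_q(\Gamma)$, with only slightly more colors. This holds for every permutation group and every invariant norm, and only the subproblem has to be symmetric.

Two questions remain open. The first is whether Theorem 1 holds with $q=O(1/\varepsilon)$. The second is whether the lower bound of Theorem 2 has an analogue with affine cuts for every group.
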